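\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Covariate Adaptive Randomization Without Shift for Every Sequence of Bounded Covariates:\\ Rigidity and a Band-Limited Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under an unequal targeted allocation ratio, covariate adaptive randomization can treat some kinds of units too often. Recent procedures remove this shift in the long run when the covariates are i.i.d. We ask whether the target can be met for every unit and every covariate sequence. We study two-arm Markovian procedures, whose assignment probability stays away from $0$ and $1$ and depends only on the time, the current imbalance and the current covariate. The covariates range over the unit ball of $\R^d$.

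From zero initial imbalance, an unequal target is met exactly only if the rule is affine in the imbalance from the third unit on. More generally, meeting it within $\delta$ forces a mean squared imbalance of order at least $\min\{n,\log(1/\delta)\}$ on $n$ unit vectors. This order is sharp for fixed $d$ and $\delta\le 1/n$.

A random initial imbalance changes the answer. We characterize the allocation functions whose invariant probability is the same for all covariate distributions: that probability has a band-limited density, and it determines the rule. We then construct such a rule. For every covariate sequence it meets the target exactly and keeps the imbalance bounded in probability. The variance for any additional covariate is within a prescribed factor $1+\varepsilon$ of its value under complete randomization. In this class of rules, the optimal long-run mean squared imbalance for i.i.d.\ covariates with a density is asymptotic to $d^2/(2\pi^2)$.
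\end{abstract}
\textbf{Keywords:} Covariate Adaptive Randomization, Unequal Allocation, Shift Problem, Allocation Ratio Preservation, Band-Limited Density

\section{Introduction}

Covariate adaptive randomization (CAR) assigns units to treatments one at a time and favors assignments that reduce the covariate imbalance (\cite{PS,MLZH}). Under equal allocation, symmetry between the arms ensures that each unit is still treated with probability $1/2$, whatever the covariates are. This protection disappears when the targeted ratio $\rho$ differs from $1/2$. Proschan, Brittain and Kammerman found that minimization then moves the center of the rerandomization distribution (\cite{PBK}). Liu, Hu and Ma found that the expected imbalance of an additional covariate can grow linearly in the sample size (\cite{LHM}). This is called the shift problem.

Fang and Ma traced the problem to the invariant probability of the imbalance chain, and they designed allocation functions whose average under that probability is $\rho$ (\cite{FM}). Other shift-free procedures also control the asymptotic variance for additional covariates (\cite{Zhang,CBARA,TZ}). All of these guarantees are for i.i.d.\ covariates, and they average over the covariates of the earlier units. A rerandomization test holds those covariates fixed, and enrollment may follow a pattern. The distinction matters. We show that when the covariate alternates in sign, the feasible procedure of \cite{FM} with target $2/3$ can treat $68.7\%$ of the units in the long run.

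This article asks which allocation functions keep the ratio at $\rho$ for \emph{every} covariate sequence. It also asks whether the invariant probability can be made independent of the covariate distribution. We work with two arms, covariates ranging over a ball centered at the origin, and Markovian rules whose assignment probabilities are bounded away from $0$ and $1$.

In Section \ref{sec_zero}, we answer the first question for procedures that start from zero imbalance. For $\rho\ne1/2$, the ratio is exact only if the rule is affine in the imbalance from the third unit on. The only fixed allocation function with this property is complete randomization, and time-varying ones cannot improve on its $\sqrt n$ rate of imbalance. We also determine the order of the trade-off when a small error in the ratio is allowed.

In Section \ref{sec_free}, we answer the second question by characterizing the allocation functions that have one invariant probability for all covariate distributions. Section \ref{sec_new} constructs such a function. Started from its invariant probability, it has three properties for every covariate sequence: the exact ratio, an imbalance bounded in probability, and a finite-sample variance bound for additional covariates that can be set arbitrarily close to the variance under complete randomization. Started from zero, it is no longer exact, but its average shift on bounded additional covariates still vanishes for every sequence.

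Several earlier works are close. Kuznetsova and Tymofyeyev preserve a rational ratio at every step by splitting the arms into equally weighted auxiliary arms (\cite{KT}). Their rule tracks the auxiliary arms, so it is not a function of the imbalance alone. The Gram--Schmidt walk design has exact marginals and variance bounds, but it needs all covariates in advance (\cite{HSSZ}). The self-balancing walk and its extension to unequal allocation are sequential, with imbalance bounds that grow logarithmically in the horizon (\cite{ALS,ADMR}). Starting a balancing walk from a law that every step preserves is an idea of Liu, Sah and Sawhney, who noted that a parity constraint excludes the Gaussian law when only two steps are allowed (\cite{LSS}). Aden-Ali bypasses this constraint under equal allocation by coupling three Gaussian walks (\cite{AA}). We identify the laws that work for a single walk and any $\rho$. We know of no earlier sequential design for unequal allocation that has been shown to have the three properties above.

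Section \ref{sec_framework} sets out the framework, and Section \ref{sec_discussion} describes the limits of the results. The proofs are in the appendices.

\subsection*{Notation}

Let $q=1-\rho$, and let $B$ be the closed Euclidean unit ball of $\R^d$. We write $\widehat\mu(\xi)=\int e^{-2\pi i\ip{\xi}{\lambda}}\mu(d\lambda)$ and use the same notation for densities. A probability density $\psi$ is \emph{band-limited} if $\widehat\psi(\xi)=0$ for $\|\xi\|\ge1$. We always take its continuous version, which is real analytic and vanishes at infinity. A positive function $w$ is \emph{$L$-log-Lipschitz} if $\log w$ is $L$-Lipschitz. This property is preserved by convolution with a probability measure. The first positive zero of the Bessel function $J_\nu$ is $j_\nu$.

\section{Framework and the Conditional Allocation Ratio}
\label{sec_framework}

\subsection{Markovian Procedures}

Let $x_1,x_2,\ldots\in B$ be the covariates to be balanced, after any feature map. The radius of $B$ is only a choice of units. We treat the sequence as fixed. Random covariates are handled by conditioning and are assumed independent of the random numbers used by the procedure. Let $T_n\in\{0,1\}$ be the $n$th assignment, and put
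\[
D_n=\sum_{i=1}^n(T_i-\rho)x_i,\qquad \Lambda_n=\Lambda_0+D_n .
\]
Thus $D_n$ is the imbalance of the enrolled units, and $\Lambda_n$ is the imbalance seen by the procedure. The usual choice is $\Lambda_0=0$. Let $\mathcal F_n=\sigma(\Lambda_0,T_1,\ldots,T_n)$. All procedures in this article satisfy the following assumption.

\begin{assumption}
\label{assumption}
The law of $\Lambda_0$, a constant $\iota>0$ and Borel functions $g_n:\R^d\times B\to[\iota,1-\iota]$ are chosen before enrollment, and
\[
\PP(T_n=1\mid\mathcal F_{n-1})=g_n(\Lambda_{n-1},x_n).
\]
\end{assumption}

This is the framework of \cite{FM} with a deterministic parameter sequence. It includes their oracle procedure and the minimization procedure of \cite{LHM}. A random start also fits their framework, by taking $\Lambda_0$ as a parameter that is never updated. We write $h_{n,x}=g_n(\cdot,x)-\rho$ and
\[
P_{n,x}f(\lambda)=g_n(\lambda,x)f(\lambda+qx)+[1-g_n(\lambda,x)]f(\lambda-\rho x).
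\]
For a fixed allocation function $g_n=g$, we drop the index $n$.

\subsection{The Shift along a Given Covariate Sequence}

The \emph{conditional allocation ratio} of the $n$th unit is $\rho_n=\rho_n(x_1,\ldots,x_n)=\PP(T_n=1)$. The shift on an additional covariate with values $y_1,\ldots,y_n$ is
\[
\E\sum_{i=1}^n(T_i-\rho)y_i=\sum_{i=1}^n(\rho_i-\rho)y_i .
\]
We call a procedure \emph{exact} if $\rho_n=\rho$ for every $n$ and every sequence in $B$. Equivalently, all these shifts are zero. This is the allocation ratio preserving property of \cite{KT}. It does not follow from the absence of shift under i.i.d.\ sampling, even approximately.

\begin{example}[Alternating covariates]
\label{example_alternating}
Take $d=1$ in the feasible procedure of \cite[Subsection 5.3]{FM}, with $\alpha=\sgn$ and tuning constant $0<p<\min(\rho,q)$. Whenever the imbalance $\lambda$ is zero or $|\lambda|\ge1$, the treatment probability is $\rho-p\sgn(x)\sgn(\lambda)$. Let the covariates be $s,-s,s,-s,\ldots$ with $s\min(\rho,q)\ge1$. Then only such values of $\lambda$ occur, and $K_j=D_{2j}/s$ is a birth and death chain on $\Z$.

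From $0$, the chain moves up with probability $\rho(q-p)$ and down with probability $q(\rho-p)$. From any other state, it moves away from $0$ with probability $(\rho-p)(q-p)$ and toward $0$ with probability $(\rho+p)(q+p)$. By detailed balance, the stationary probabilities of $\{K>0\}$, $\{K=0\}$ and $\{K<0\}$ are proportional to $\rho(q-p)$, $2p$ and $q(\rho-p)$. The treated fraction of the odd-numbered units therefore converges almost surely to
\[
\rho+\frac{p^2(2\rho-1)}{p+2\rho q}.
\]
The even-numbered units have the same limit because $K_j/j\to0$. With $\rho=2/3$ and $p=0.2$, the values used in \cite{FM}, the limit is $2/3+3/145\approx0.687$.
\end{example}

\section{Procedures Started from Zero Imbalance}
\label{sec_zero}

\subsection{Rigidity of Exact Procedures}

When $\rho=1/2$ and $\Lambda_0=0$, every procedure with $g_n(-\lambda,x)=1-g_n(\lambda,x)$ is exact. The next theorem shows that no comparable family exists for any other ratio.

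\begin{theorem}
\label{theorem_rigidity}
Suppose $\rho\ne1/2$ and $\Lambda_0=0$. A procedure is exact if and only if the following hold for all $x,y\in B$.
\begin{enumerate}[label=(\roman*)]
\item $h_{1,y}(0)=0$ and $\rho\,h_{2,y}(qx)+q\,h_{2,y}(-\rho x)=0$.
\item For every $n\ge3$, there is a vector $a_n(y)$ such that
\[
g_n(\lambda,y)=\rho+\ip{a_n(y)}{\lambda}\qquad\text{whenever }\|\lambda\|\le(n-1)\max(\rho,q).
\]
\end{enumerate}
In particular, the only exact procedure with a fixed allocation function is complete randomization, $g\equiv\rho$.
\end{theorem}

\begin{remark}
The ball in (ii) is the set of possible values of $\Lambda_{n-1}$. Fang and Ma derived the form $\rho+\sum_{i\le d}\alpha_i(x)\beta_i(\lambda)$ from a sufficient condition for the absence of shift. For exactness this form is necessary, and the $\beta_i$ can be taken to be the coordinates of $\lambda$. Since $g_n$ is a probability, $\|a_n(y)\|=O(1/n)$. The feedback must therefore fade at least as fast as in Wei's adaptive biased coin (\cite{Wei}).
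\end{remark}

\subsection{The Cost of Approximate Exactness}

Define the largest error in the second half of a trial of size $n$ by
\[
\delta_n=\max_{n/2<i\le n}\ \sup_{x_1,\ldots,x_i\in B}|\rho_i-\rho| ,
\]
and set $\log(1/0)=\infty$.

\begin{theorem}
\label{theorem_lower}
Suppose $\rho\ne1/2$ and $\Lambda_0=0$. There is a constant $c>0$, depending only on $\rho$ and $\iota$, with the following property. Let $m$ be an integer with $1\le m\le c\min\{n,\log(1/\delta_n)\}$. Then for every sequence in $B$ with $S=\sum_{i=n-m+1}^n\|x_i\|^2\ge1$,
\[
\PP\big(\|D_n\|^2\ge cS\big)\ge c .
\]
\end{theorem}

So the final imbalance is at least of the order that complete randomization would produce on the last $m$ units. Applying the law of large numbers to $S$, with the largest admissible $m$, gives the following consequence.

\begin{corollary}
Suppose $\rho\ne1/2$ and $\Lambda_0=0$, and run the procedure on i.i.d.\ covariates in $B$ that are not almost surely zero. If the procedure is exact, then $D_n$ is not $o_P(\sqrt n)$. If $D_n=O_P(1)$, then $\liminf_n\delta_n>0$.
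\end{corollary}

A clipped linear rule, which is the self-balancing walk of \cite{ALS,ADMR}, matches the lower bound.

\begin{theorem}
\label{theorem_upper}
Let $\sigma=\min(\rho,q)-\iota>0$, $0<\delta\le1$ and $r=\sigma^{-2}\log(5n^2/\delta)$. Let $\Lambda_0=0$, and let $g(\lambda,x)$ be the point of $[\iota,1-\iota]$ nearest to $\rho-\ip{\lambda}{x}/r$. Then for every sequence in $B$,
\[
\max_{i\le n}|\rho_i-\rho|\le\delta\qquad\text{and}\qquad \E\|D_n\|^2\le dr/4+1 .
\]
\end{theorem}

Complete randomization has $\delta_n=0$ and $\E\|D_n\|^2\le n$. Now fix $d$, $\rho\neq1/2$ and $\iota<\min(\rho,q)$, and let $\delta\le1/n$ with $n$ large. Theorems \ref{theorem_lower} and \ref{theorem_upper} show that, among procedures started from zero with $\delta_n\le\delta$, the best worst-case value of $\E\|D_n\|^2$ has order $\min\{n,\log(1/\delta)\}$.

\section{Distribution-Free Allocation Functions}
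\label{sec_free}

For i.i.d.\ covariates with law $\Gamma$, the imbalance chain has kernel $\int P_x\,\Gamma(dx)$. Its invariant probability normally depends on $\Gamma$ and has no explicit form. We call a fixed allocation function \emph{distribution-free} if one probability $\mu$ is invariant for every $\Gamma$ on $B$. Equivalently, $\mu P_x=\mu$ for all $x\in B$. A unit with $x=0$ does not move the imbalance, so we adopt the convention $g(\cdot,0)=\rho$.

For a density $\psi$ and $x\ne0$, define
\begin{equation}
\label{eq_u}
u_x(\lambda)=\sum_{k=0}^\infty\big[\psi(\lambda-kx)-\psi(\lambda-(k+\rho)x)\big].
\end{equation}
The series converges absolutely for almost every $\lambda$.

\begin{theorem}
\label{theorem_free}
Let $\rho\in(0,1)$. A probability $\mu$ satisfies $\mu P_x=\mu$ for all $x\in B$ if and only if it has a band-limited density $\psi$ and, for every $x\in B\setminus\{0\}$,
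\begin{equation}
\label{eq_g}
g(\lambda,x)=u_x(\lambda)/\psi(\lambda)\qquad\text{for almost every }\lambda .
\end{equation}
In that case $\int g(\lambda,x)\,\mu(d\lambda)=\rho$ for all $x\in B$, and the procedure started from $\Lambda_0\sim\mu$ is exact.
\end{theorem}

The invariant densities that occur under Assumption \ref{assumption} are thus the band-limited ones with $\iota\psi\le u_x\le(1-\iota)\psi$ almost everywhere, for every $x\in B\setminus\{0\}$. The actual targeted allocation ratio, in the sense of \cite{FM}, then equals $\rho$ for all $\Gamma$ at once. No parameter has to be estimated.

\begin{remark}
For $\rho=1/2$, \eqref{eq_u} is an alternating series of the kind used in \cite{LSS} for the Gaussian density. The band limit is their parity constraint, imposed for every step in $B$. For a single step, the same vanishing of Fourier coefficients is Schuchman's condition in the theory of dithered quantization (\cite{Schuchman}).
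\end{remark}

\begin{remark}
A band-limited density has no exponential moment, since its Fourier transform is not real analytic. The negative feedback condition of \cite{FM} gives the invariant probability an exponential moment when $\Gamma$ has a density on $B$ (\cite[Appendix C]{FM}). Distribution-free allocation functions therefore fail that condition.
\end{remark}

\section{A New Randomization Procedure}
\label{sec_new}

\subsection{Construction}

We call $\psi_0$ a \emph{base density} if it is band-limited and is a nonincreasing function of $\|\lambda\|$.

\begin{example}[Base densities]
\label{example_base}
Let $\varphi$ be a real radial function on $\R^{d+2}$, supported in the ball of radius $1/2$, with $\int\varphi^2=1$. Then $|\widehat\varphi(z)|^2=F(\|z\|^2)$ is a band-limited density on $\R^{d+2}$. Its marginal on the first $d$ coordinates is band-limited and equals $\pi\int_{\|\lambda\|^2}^\infty F(s)\,ds$, so it is a base density.

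If $\varphi$ is smooth, this base density has moments of all orders. If $\varphi$ is the first Dirichlet eigenfunction of the ball, then $\int\|\nabla\varphi\|^2=4j_{d/2}^2$, and Plancherel's identity gives
\begin{equation}
\label{eq_base_moment}
\int\|\lambda\|^2\psi_0(\lambda)\,d\lambda=\frac{d}{d+2}\cdot\frac{j_{d/2}^2}{\pi^2}.
\end{equation}
\end{example}

Fix a base density $\psi_0$ and a constant $L>0$. Let $\kappa_L$ be the density proportional to $e^{-L\|\lambda\|}$, and put
\[
\psi=\psi_0*\psi_0*\kappa_L .
\]
The \emph{band-limited procedure} runs as follows.
\begin{enumerate}
\item Before enrollment, draw $\Lambda_0$ from $\psi$.
\item Treat the $n$th unit with probability $g(\Lambda_{n-1},x_n)$, where $g(\lambda,x)=u_x(\lambda)/\psi(\lambda)$ and $g(\lambda,0)=\rho$.
\item Set $\Lambda_n=\Lambda_{n-1}+(T_n-\rho)x_n$ and pass to the next unit.
\end{enumerate}

Each factor of $\psi$ has a purpose. For every $x\in B$, a vector with density $\psi_0$ has the law of $W+Ux$, where $U$ is uniform on $[0,1]$ and independent of $W$ (Lemma \ref{lemma_factor}). Treating the unit when $U<\rho$ rotates $U$ modulo one and so preserves the law, as in systematic sampling (\cite{Madow}). The second copy of $\psi_0$ controls the correlations between assignments, much as a second uniform component does in dithering (\cite{LWV}). The factor $\kappa_L$ keeps $g$ near $\rho$.

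\subsection{Properties of the Band-Limited Procedure}

\begin{theorem}
\label{theorem_main}
Let $\rho\in(0,1)$. The band-limited procedure satisfies $\rho e^{-L}\le g\le1-qe^{-L}$. For every sequence in $B$ and every $n$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\PP(T_n=1)=\rho$.
\item $\Lambda_n$ has density $\psi$. Hence $\PP(\|D_n\|>2t)\le2\PP(\|\Lambda_0\|>t)$ for all $t>0$.
\item For all real $y_1,\ldots,y_n$,
\[
\E\Big[\sum_{i=1}^n(T_i-\rho)y_i\Big]^2\le e^{3L}\rho q\sum_{i=1}^ny_i^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Complete randomization gives $\rho q\sum y_i^2$ in (iii). A smaller $L$ brings the bound closer to this value, at the price of the term $d(d+1)/L^2$ that $\kappa_L$ contributes to $\E\|\Lambda_0\|^2$.

Balance improves the bound further. Suppose that $\psi_0$ has a finite second moment and that $(X_i,Y_i)$ are i.i.d.\ with $X_i\in B$ and $\E Y^2<\infty$. Applying (iii) to $Y_i-\ip{\beta}{X_i}$ and (ii) to $\ip{\beta}{D_n}$ gives
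\[
\limsup_{n\to\infty}\frac1n\E\Big[\sum_{i=1}^n(T_i-\rho)Y_i\Big]^2\le e^{3L}\rho q\min_\beta\E\big(Y-\ip{\beta}{X}\big)^2 .
\]
Apart from the factor $e^{3L}$, this is the asymptotic variance obtained in \cite{Zhang,TZ}.
\end{remark}

By Theorem \ref{theorem_rigidity}, the same allocation function is not exact from zero when $\rho\ne1/2$. Nevertheless, it cannot behave as in Example \ref{example_alternating}.

\begin{theorem}
\label{theorem_zero_start}
Run the allocation function of the band-limited procedure from $\Lambda_0=0$. There is a constant $C$, depending only on $d$, $L$ and $\psi_0$, such that for every sequence in $B$ and every $n$,
\[
\sum_{i=1}^n(\rho_i-\rho)^2\le C\log(2n).
\]
Hence the shift on any bounded additional covariate is $O(\sqrt{n\log n})$. If $\psi_0$ has moments of all orders, then $\PP(\|D_n\|>n^\epsilon)\to0$ for every $\epsilon>0$, uniformly over sequences in $B$.
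\end{theorem}

\subsection{The Smallest Imbalance of a Distribution-Free Procedure}

\begin{theorem}
\label{theorem_optimal}
Let the covariates be i.i.d.\ with a density on $B$, and start a distribution-free allocation function $g$ from its invariant probability. Then
\[
\mathcal I(g)=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\E\|D_n\|^2
\]
exists in $(0,\infty]$ and does not depend on the covariate density. For every $\rho\in(0,1)$,
\[
\frac{2j_{d/2-1}^2}{\pi^2}\ \le\ \inf_g\mathcal I(g)\ \le\ \frac{d}{d+2}\cdot\frac{2j_{d/2}^2}{\pi^2},
\]
where the infimum is over distribution-free $g$ satisfying Assumption \ref{assumption} for some $\iota>0$.
\end{theorem}

For $d=1$, the bounds are $1/2$ and $2/3$. Since $j_\nu/\nu\to1$, both are asymptotic to $d^2/(2\pi^2)$ as $d\to\infty$. The upper bound is approached with one copy of the base density, so it is not a claim about the procedure of Theorem \ref{theorem_main}.

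\section{Discussion}
\label{sec_discussion}

For Markovian procedures with an unequal target, the initial imbalance decides whether exactness and balance are compatible. They are incompatible from zero, and they are compatible from a suitable band-limited law.

The results have limits. The rigidity theorems use all covariate values in a ball around the origin. They do not cover discrete covariates, feature maps with a constant coordinate, or rules with further memory. Theorems \ref{theorem_main} and \ref{theorem_zero_start} do apply to discrete covariates and constant coordinates, but they need a known bound on the covariates. Some bound is necessary for this approach, since invariance for all $x\in\R^d$ would force $\widehat\mu$ to vanish off the origin. The order $d^2$ in Theorem \ref{theorem_optimal} is a lower bound for distribution-free rules only; under equal allocation, the coupled walks of \cite{AA} achieve order $d$. We have not studied the procedure by simulation.

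One question remains open. Suppose $\rho\ne1/2$ and a fixed allocation function is exact from some random start, with imbalance bounded in probability. We do not know whether it must be distribution-free.

\appendix

\section{Proofs for Procedures Started from Zero}

Exchanging the arms replaces $\rho$ by $q$ and $\Lambda_n$ by $-\Lambda_n$. In proving Theorems \ref{theorem_rigidity} and \ref{theorem_lower}, we may therefore assume $\rho>q$. Constants, including those in $O(\cdot)$, depend only on $\rho$ and $\iota$. Put
\[
r_0=\frac{\rho-q}{4},\qquad |f|_r=\sup_{\|\lambda\|\le r}|f(\lambda)|,\qquad N_n(f)=\sup_{x_1,\ldots,x_n\in B}|\E f(\Lambda_n)| .
\]
Taking $x_n=0$ and $x_n=x$, respectively, gives
\begin{equation}
\label{eq_N1}
N_{n-1}(f)\le N_n(f),\qquad N_{n-1}(P_{n,x}f)\le N_n(f).
\end{equation}
We have $\E h_{n,x_n}(\Lambda_{n-1})=\rho_n-\rho$ and $\E\Lambda_n=\sum_{i\le n}(\rho_i-\rho)x_i$. So if $|\rho_i-\rho|\le\delta$ for all $i\le n$ and all sequences, then
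\begin{equation}
\label{eq_N2}
N_{n-1}(h_{n,y})\le\delta,\qquad N_n(\ip{a}{\cdot})\le n\|a\|\delta .
\end{equation}

\subsection{Two Lemmas}

The first lemma extracts Cauchy's functional equation from two assignments. Its second part is a local form of Hyers' stability argument (\cite{Hyers}).

\begin{lemma}
\label{lemma_cauchy}
Suppose $|\rho_i-\rho|\le\delta$ for $i=1,2$ and all sequences. Let $|f|\le1$ and $N_2(f)\le\delta$. Then
\begin{equation}
\label{eq_cauchy}
f(u)+f(v)-f(u+v)=O(\delta)\qquad\text{when }\|u\|,\|v\|,\|u+v\|\le r_0 .
\end{equation}
Moreover, $f(te)=tf(r_0e)/r_0+O(\delta)$ for every unit vector $e$ and $|t|\le r_0$.
\end{lemma}

\begin{proof}
Given $\|u\|,\|v\|\le r_0$, put $s=-(u+v)/(\rho-q)$, $x=(s+u-v)/2$ and $y=(s-u+v)/2$. Then $\|x\|,\|y\|\le1/2$ and
\[
x+y=s,\qquad qx-\rho y=u,\qquad qy-\rho x=v .
\]
Use the covariates $(x,y)$, and let $\omega=\PP(T_1=1,T_2=0)\ge\iota^2$. The outcomes $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ lead to $\Lambda_2=qs,\,u,\,v,\,-\rho s$. Up to $O(\delta)$, their probabilities are $\rho-\omega,\,\omega,\,\omega,\,q-\omega$. Hence
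\[
\rho f(qs)+qf(-\rho s)+\omega\big[f(u)+f(v)-f(qs)-f(-\rho s)\big]=O(\delta).
\]
A single unit with covariate $s\in B$ gives $\rho f(qs)+qf(-\rho s)=O(\delta)$, by \eqref{eq_N1}. Therefore
\[
f(u)+f(v)=f(qs)+f(-\rho s)+O(\delta).
\]
The vector $s$ depends only on $u+v$. Comparing the pairs $(u,v)$ and $(u+v,0)$, and using $|f(0)|\le\delta$, proves \eqref{eq_cauchy}.

Let $\eta=O(\delta)$ bound the error in \eqref{eq_cauchy}. Put $F(t)=f(te)-tf(r_0e)/r_0$ and $M=\sup_{[0,r_0]}|F|<\infty$. For $0\le t\le r_0/2$, comparison with $F(2t)$ gives $|F(t)|\le(M+\eta)/2$. For $r_0/2\le t\le r_0$, we have $|F(t)|\le|F(r_0-t)|+\eta$ because $F(r_0)=0$. Thus $M\le(M+3\eta)/2$, that is, $M\le3\eta$. Finally, $|F(-t)+F(t)|\le\eta+\delta$.
\end{proof}

The second lemma carries information from the small ball to all reachable states.

\begin{lemma}
\label{lemma_propagation}
There is a constant $A$ such that, for all $n\ge2$ and all locally bounded $f$,
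\[
|f|_{n\rho}\le A^n\big(N_n(f)+|f|_{r_0}\big).
\]
\end{lemma}

\begin{proof}
Write $G_n(f)=N_n(f)+|f|_{r_0}$, which is nondecreasing in $n$. Under the covariates $(x,x)$, the state $\Lambda_2$ equals $-2\rho x$ with probability at least $\iota^2$. Otherwise it equals $(q-\rho)x$ or $2qx$. With $\vartheta=\max(2q,\rho-q)/(2\rho)<1$, this gives
\[
|f|_r\le\iota^{-2}\big(N_2(f)+|f|_{\vartheta r}\big)\qquad\text{for }r\le2\rho .
\]
A fixed number of iterations yields $|f|_{2\rho}\le A_2G_2(f)$ for a constant $A_2$.

Let $n\ge3$, and suppose $|f|_{(n-1)\rho}\le A_{n-1}G_{n-1}(f)$ for all $f$. For $\|z\|\le n\rho$, take $x=-z/(n\rho)$ and $\lambda=(n-1)z/n$. Then $\lambda-\rho x=z$, and both $\lambda$ and $\lambda+qx$ have norm at most $(n-1)\rho$. Solving the definition of $P_{n,x}f(\lambda)$ for $f(z)$ gives
\[
|f(z)|\le\iota^{-1}\big(|P_{n,x}f|_{(n-1)\rho}+|f|_{(n-1)\rho}\big).
\]
Since $|P_{n,x}f|_{r_0}\le|f|_{2\rho}\le A_2G_n(f)$, \eqref{eq_N1} shows that $G_{n-1}(P_{n,x}f)\le(1+A_2)G_n(f)$. We may therefore take $A_n=\iota^{-1}(2+A_2)A_{n-1}$.
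\end{proof}

\subsection{Proof of Theorem \ref{theorem_rigidity}}

Condition (i) restates $\rho_1=\rho_2=\rho$. Suppose that (i) and (ii) hold, and that $\rho_i=\rho$ for all $i<n$, where $n\ge3$. Then $\E\Lambda_{n-1}=0$, so (ii) gives $\rho_n=\rho$. By induction, the procedure is exact.

Conversely, suppose the procedure is exact, and let $f=h_{n,y}$ with $n\ge3$. By \eqref{eq_N1} and \eqref{eq_N2}, $N_2(f)=N_{n-1}(f)=0$. Lemma \ref{lemma_cauchy} with $\delta=0$ shows that $f$ is additive and homogeneous on the ball of radius $r_0$. It therefore agrees there with a linear function $\ell$. By \eqref{eq_N2}, $N_{n-1}(f-\ell)=0$. Lemma \ref{lemma_propagation} now gives $f=\ell$ on the ball of radius $(n-1)\rho$.

If $g_n=g$ for all $n$, then $g(\cdot,y)-\rho$ is linear on all of $\R^d$ and bounded, so it is zero. \qed

\subsection{Proof of Theorem \ref{theorem_lower}}

Let $\delta=\delta_n$, $\epsilon=\sqrt\iota/24$ and $k=\lceil3m/\epsilon\rceil$. We take $c$ small enough that $k+m\le n/2$.

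\medskip\noindent\textbf{The feedback is weak.} We claim that
\begin{equation}
\label{eq_weak}
|h_{i,y}(\lambda)|\le\epsilon(\|\lambda\|+1)/m\qquad\text{for }n-m<i\le n,\ y\in B,\ \lambda\in\R^d .
\end{equation}
Fix such $i$ and $y$, and a unit vector $e$. Give the first $n_0=\lfloor n/2\rfloor$ units the covariate $0$, and restrict the later covariates to the line $\R e$. The later units then form a one-dimensional procedure started from zero. Its first $n-n_0$ ratios are within $\delta$ of $\rho$. We apply the two lemmas to this procedure.

Let $f(t)=h_{i,y}(te)$ and $\ell(t)=at$, where $a=f(r_0)/r_0$. Since $2\le k\le i-1-n_0$, we have $N_k(f)\le\delta$ and $N_k(\ell)\le k\delta/r_0$. Lemma \ref{lemma_cauchy} gives $|f-\ell|_{r_0}=O(\delta)$. Lemma \ref{lemma_propagation} then gives
\[
|f-\ell|_{k\rho}\le A_*^k\delta
\]
for a constant $A_*$. For small $c$ we have $(2A_*)^k\delta\le1$, so the right side is at most $1/k$. Evaluation at $t=k\rho$ gives $|a|\le3/k$. Thus $|f(t)|\le(3|t|+1)/k$ for $|t|\le k\rho$. For $|t|>k\rho$, we have $|f(t)|\le1\le2|t|/k$. This proves \eqref{eq_weak}.

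\medskip\noindent\textbf{Weak feedback cannot balance.} Return to the given sequence, and condition on $\mathcal F_{n-m}$. Put $\lambda=\Lambda_{n-m}$ and $H=\|\lambda\|+\sqrt S\ge1$. For $n-m\le j\le n$, write $\Lambda_j=\lambda+M_j+R_j$, where
\[
M_j=\sum_{i=n-m+1}^j\big[T_i-g_i(\Lambda_{i-1},x_i)\big]x_i,\qquad R_j=\sum_{i=n-m+1}^jh_{i,x_i}(\Lambda_{i-1})x_i .
\]
The martingale $M$ satisfies $\iota S/2\le\E\|M_n\|^2\le S$. Expanding the fourth power gives
\[
\E\|M_j\|^4\le\E\|M_{j-1}\|^4+8\|x_j\|^2\E\|M_{j-1}\|^2+3\|x_j\|^4 ,
\]
so $\E\|M_j\|^4\le11S^2$.

Let $V=\max_j\|\Lambda_j\|_{L^4}$. By \eqref{eq_weak}, $\|R_j\|_{L^4}\le\epsilon(V+1)$. Hence $V\le2H+\epsilon(V+1)$, which implies $V+1\le6H$. It follows that
\[
\|\Lambda_n\|_{L^2}\ge\big(\|\lambda\|^2+\iota S/2\big)^{1/2}-6\epsilon H\ge\sqrt\iota\,H/4,\qquad\|\Lambda_n\|_{L^4}\le6H .
\]
By the Paley--Zygmund inequality, $\|\Lambda_n\|^2\ge\iota H^2/32$ with probability at least $\iota^2/(4\cdot16^2\cdot6^4)$. Since $H^2\ge S$, the theorem follows. \qed

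\subsection{Proof of Theorem \ref{theorem_upper}}

As in \cite{ALS}, we compare the procedure with an unclipped process. Let $\tilde\Lambda_0=0$ and $\tilde g_i=\rho-\ip{\tilde\Lambda_{i-1}}{x_i}/r$. Given the past, let $\tilde T_i$ be Bernoulli with mean $\tilde g_i$ if $\tilde g_i\in[0,1]$, and let $\tilde T_i=\tilde g_i$ otherwise. Set
\[
\tilde\Lambda_i=\tilde\Lambda_{i-1}+(\tilde T_i-\rho)x_i=(I-x_ix_i^T/r)\tilde\Lambda_{i-1}+(\tilde T_i-\tilde g_i)x_i .
\]
Then $\E\tilde\Lambda_i=0$ and $\E\tilde T_i=\rho$. Since $r\ge1$, we have $\|(I-x_ix_i^T/r)v\|^2\le\|v\|^2-\ip{v}{x_i}^2/r$. Hoeffding's lemma and induction give
\[
\E e^{\ip{v}{\tilde\Lambda_i}}\le e^{r\|v\|^2/8}\qquad\text{for all }v\in\R^d .
\]
In particular, $\E\|\tilde\Lambda_n\|^2\le dr/4$ and $\|\tilde T_i-\rho\|_{L^2}\le2$.

The two processes can be coupled to agree until $|\ip{\tilde\Lambda_{i-1}}{x_i}|>\sigma r$. This happens by time $n$ with probability at most $\eta=2ne^{-2\sigma^2r}=2\delta^2/(25n^3)$. Therefore $|\rho_i-\rho|=|\E(T_i-\tilde T_i)|\le3\sqrt\eta\le\delta$, and $\E\|D_n\|^2\le dr/4+n^2\eta\le dr/4+1$. \qed

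\section{Proof for Distribution-Free Allocation Functions}

\begin{proof}[Proof of Theorem \ref{theorem_free}]
Suppose $\mu P_x=\mu$ for all $x\in B$. Given $\|\xi\|\ge1$, take $x=\xi/\|\xi\|^2\in B$, so that $\ip{\xi}{x}=1$. Both steps $qx$ and $-\rho x$ multiply $e^{-2\pi i\ip{\xi}{\lambda}}$ by $e^{2\pi i\rho}\ne1$. Invariance forces $\widehat\mu(\xi)=0$. Thus $\mu$ has a band-limited density $\psi$, which is positive almost everywhere because it is real analytic.

Fix $x\ne0$, and put $v=g(\cdot,x)\psi$. The density of $\mu P_x$ at $\lambda-\rho x$ is $v(\lambda-x)+\psi(\lambda)-v(\lambda)$. Hence $\mu P_x=\mu$ is equivalent to
\begin{equation}
\label{eq_flow}
v(\lambda)-v(\lambda-x)=\psi(\lambda)-\psi(\lambda-\rho x)\qquad\text{for almost every }\lambda .
\end{equation}
The function $u_x$ solves this equation, which proves sufficiency. Conversely, sum \eqref{eq_flow} over the points $\lambda-kx$ with $k\ge0$. Since $0\le v(\lambda-kx)\le\psi(\lambda-kx)\to0$, we obtain $v=u_x$ almost everywhere.

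The Fourier transform of \eqref{eq_flow} is
\[
\widehat v(\xi)\big(1-e^{-2\pi i\ip{\xi}{x}}\big)=\widehat\psi(\xi)\big(1-e^{-2\pi i\rho\ip{\xi}{x}}\big).
\]
Taking $\xi=tx$ and $t\to0$ gives $\int v=\rho$. If $\Lambda_0\sim\mu$, then $\Lambda_{n-1}\sim\mu$ for every sequence, so $\rho_n=\rho$.
\end{proof}

\section{Proofs for the Band-Limited Procedure}

\subsection{Representation of One Step}

\begin{lemma}
\label{lemma_factor}
Let $\psi_0$ be a base density and $x\in B\setminus\{0\}$.
\begin{enumerate}[label=(\roman*)]
\item There is a probability density $w_x$ with $\psi_0(\lambda)=\int_0^1w_x(\lambda-tx)\,dt$.
\item Let $\chi$ be an $L$-log-Lipschitz density, $\psi=\psi_0*\chi$ and $w=w_x*\chi$. Then, for every $\lambda$,
\begin{equation}
\label{eq_posterior}
\frac{u_x(\lambda)}{\psi(\lambda)}=\frac{\int_0^\rho w(\lambda-tx)\,dt}{\int_0^1w(\lambda-tx)\,dt}\in\big[\rho e^{-L},\,1-qe^{-L}\big].
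\end{equation}
This ratio is $2L$-Lipschitz in $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\partial_x=\ip{x}{\nabla}$. We have $\psi_0=\psi_0*\zeta$ for a Schwartz function $\zeta$ with $\widehat\zeta=1$ on $B$. So $\partial_x\psi_0=\psi_0*\partial_x\zeta$ is integrable, and $\sum_{k\in\Z}|\partial_x\psi_0(\lambda+kx)|$ is bounded in $\lambda$.

The periodization $\sum_{k\in\Z}\partial_x\psi_0(\lambda+kx)$ is integrable on $\R^d/\Z x$. Its Fourier transform, at the frequencies $\xi$ with $\ip{\xi}{x}\in\Z$, is $2\pi i\ip{\xi}{x}\widehat\psi_0(\xi)$. This is zero, because either $\ip{\xi}{x}=0$ or $\|\xi\|\ge1$. Hence, almost everywhere,
\[
w_x(\lambda):=\sum_{k\ge0}\partial_x\psi_0(\lambda-kx)=-\sum_{k\ge1}\partial_x\psi_0(\lambda+kx).
\]
Radial monotonicity gives $\partial_x\psi_0(z)\ge0$ when $\ip{z}{x}\le0$, and $\partial_x\psi_0(z)\le0$ when $\ip{z}{x}\ge0$. The first expression is thus nonnegative when $\ip{\lambda}{x}\le0$, and the second is nonnegative when $\ip{\lambda}{x}\ge0$. Integrating the first series termwise gives a telescoping sum, so $\int_0^1w_x(\lambda-tx)\,dt=\psi_0(\lambda)$. Integration over $\lambda$ gives $\int w_x=1$.

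(ii) By (i), $\psi(\lambda)=\int_0^1w(\lambda-tx)\,dt$. The function $v(\lambda)=\int_0^\rho w(\lambda-tx)\,dt$ satisfies \eqref{eq_flow} everywhere, and $0\le v\le\psi$. Summing as before gives $v=u_x$.

The values of $w$ on the segment from $\lambda-x$ to $\lambda$ differ by a factor of at most $e^L$. So the ratio in \eqref{eq_posterior} is at least $\rho e^{-L}$, and its complement is at least $qe^{-L}$. The numerator and the denominator are both $L$-log-Lipschitz, and the ratio is at most one. It is therefore $2L$-Lipschitz.
\end{proof}

Apply (i) to both copies of $\psi_0$ in $\psi=\psi_0*\psi_0*\kappa_L$. By \eqref{eq_posterior}, one step of the band-limited procedure from $\Lambda\sim\psi$ has the law of
\begin{equation}
\label{eq_step}
\Lambda=W+(U_1+U_2)x,\qquad T=\mathbb I(U_1<\rho),\qquad\Lambda'=\Lambda+(T-\rho)x .
\end{equation}
Here $W,U_1,U_2$ are independent, $U_1$ and $U_2$ are uniform on $[0,1]$, and $W$ has an $L$-log-Lipschitz density. For $x=0$, take $W\sim\psi$.

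The variable $U_1'=U_1+T-\rho$ is again uniform, and $T=\mathbb I(U_1'\ge q)$ almost surely. So the reversed triple $(\Lambda',T,\Lambda)$ also has the form \eqref{eq_step}, with $(x,W,U_1,U_2)$ replaced by $(-x,\,W+2x,\,1-U_1',\,1-U_2)$.

Write $\Delta_xf(\lambda)=f(\lambda+qx)-f(\lambda-\rho x)$.

\begin{lemma}
\label{lemma_parts}
For any triple of the form \eqref{eq_step} with $x\in B$, let $\gamma(\Lambda)=\PP(T=1\mid\Lambda)$. There is a function $b$ with
\[
\E b(\Lambda)=\rho q/2,\qquad0\le b\le e^{3L}\gamma(1-\gamma)/2,
\]
such that $\E[(T-\rho)f(\Lambda')]=\E[b(\Lambda)\Delta_xf(\Lambda)]$ for every bounded Borel $f$.
\end{lemma}

\begin{proof}
Let $\tau(t)=\min\{\rho t,\,q(1-t)\}$ on $[0,1]$. Then $\tau(0)=\tau(1)=0$, $\int\tau=\rho q/2$ and $T-\rho=-\tau'(U_1')$. Given $W$, put $\Psi(t)=\int_t^{t+1}f(W+sx)\,ds$. Integration by parts gives
\[
\E[(T-\rho)f(\Lambda')\mid W]=-\int_0^1\tau'\Psi=\int_0^1\tau\Psi'=\int_0^1\tau(t)\,\Delta_xf\big(W+(t+\rho)x\big)\,dt .
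\]
Let $p_W$ and $p_\Lambda$ be the densities of $W$ and $\Lambda$. The required identity then holds with
\[
b(\lambda)=\frac1{p_\Lambda(\lambda)}\int_0^1\tau(t)\,p_W\big(\lambda-(t+\rho)x\big)\,dt ,
\]
and $\E b(\Lambda)=\rho q/2$.

Since $p_\Lambda(\lambda)$ is an average of $p_W(\lambda-sx)$ over $s\in[0,2]$, we have $b\le e^{2L}\rho q/2$. The function $\gamma$ has the form \eqref{eq_posterior}, with $w$ the density of $W+U_2x$. Hence $\gamma\ge\rho e^{-L}$ and $1-\gamma\ge qe^{-L}$. Either $\gamma\ge\rho$ or $1-\gamma\ge q$, so $\gamma(1-\gamma)\ge\rho qe^{-L}$. This gives the bound on $b$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem_main}}

The bounds on $g$ follow from Lemma \ref{lemma_factor} with $\chi=\psi_0*\kappa_L$. Parts (i) and (ii) follow from Theorem \ref{theorem_free} and $D_n=\Lambda_n-\Lambda_0$.

For (iii), let $Q=\sum_{i\le n}(T_i-\rho)y_i$. Define
\[
f_j(\lambda)=\E\Big[\sum_{i=j+1}^n(T_i-\rho)y_i\ \Big|\ \Lambda_j=\lambda\Big],\qquad Z_j=y_j+\Delta_{x_j}f_j(\Lambda_{j-1}).
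\]
Let $\gamma_j=g(\Lambda_{j-1},x_j)$, and let $b_j$ be the value at $\Lambda_{j-1}$ of the function $b$ for step $j$. By the Markov property and Lemma \ref{lemma_parts},
\[
\E Q^2=\rho q\sum_jy_j^2+2\sum_jy_j\E[(T_j-\rho)f_j(\Lambda_j)]=2\sum_jy_j\E[b_jZ_j].
\]
The last equality uses $2\E b_j=\rho q$.

The martingale $\E[Q\mid\mathcal F_j]$ has increments $(T_j-\gamma_j)Z_j$. Hence $\sum_j\E[\gamma_j(1-\gamma_j)Z_j^2]\le\E Q^2$. Lemma \ref{lemma_parts} also gives $\E[b_j^2/(\gamma_j(1-\gamma_j))]\le e^{3L}\rho q/4$. By the Cauchy--Schwarz inequality,
\[
\E Q^2\le\Big(e^{3L}\rho q\sum_jy_j^2\Big)^{1/2}\big(\E Q^2\big)^{1/2},
\]
which proves (iii). \qed

\subsection{Proof of Theorem \ref{theorem_zero_start}}

\textbf{A start with a density.} First start the procedure from the density $\phi_0\psi$, where $\phi_0$ is bounded. Let $\phi_i\psi$ be the density after $i$ steps, let $\rho_i'$ be the resulting ratios, and put $H_i=\int\psi\,\phi_i\log\phi_i\ge0$.

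Fix $i$, and take all expectations for the stationary step \eqref{eq_step} with $x=x_i$. Let $\gamma'=\PP(T=1\mid\Lambda')$. Then
\[
\phi_i(\Lambda')=\E[\phi_{i-1}(\Lambda)\mid\Lambda']=\gamma'\phi_{i-1}(\Lambda'-qx)+(1-\gamma')\phi_{i-1}(\Lambda'+\rho x).
\]
In particular, $\sup\phi_i\le\sup\phi_0$. Put $\gamma''=\gamma'\phi_{i-1}(\Lambda'-qx)/\phi_i(\Lambda')$, with $\gamma''=\gamma'$ if the denominator is zero. In either case,
\[
\phi_i(\Lambda')(\gamma''-\gamma')=\gamma'(1-\gamma')\,\Delta_{-x}\phi_{i-1}(\Lambda').
\]
Lemma \ref{lemma_parts}, applied to the reversed triple, therefore gives
\[
|\rho_i'-\rho|=\big|\E[(T-\rho)\phi_{i-1}(\Lambda)]\big|\le\tfrac12e^{3L}\,\E\big[\phi_i(\Lambda')|\gamma''-\gamma'|\big].
\]
Let $\mathrm{kl}$ denote the relative entropy of two Bernoulli laws. The chain rule and Pinsker's inequality give
\[
H_{i-1}-H_i=\E\big[\phi_i(\Lambda')\,\mathrm{kl}(\gamma'',\gamma')\big]\ge2\E\big[\phi_i(\Lambda')(\gamma''-\gamma')^2\big].
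\]
Since $\E\phi_i(\Lambda')=1$, the Cauchy--Schwarz inequality and summation over $i$ yield
\begin{equation}
\label{eq_entropy}
\sum_{i=1}^n(\rho_i'-\rho)^2\le e^{6L}H_0/8 .
\end{equation}

\noindent\textbf{The start from zero.} Let $\phi_0\psi$ be uniform on the ball of radius $n^{-2}$ around the origin. Since $\psi$ is continuous and positive, $\sup\phi_0\le C_1n^{2d}$ for a constant $C_1$. So $H_0\le\log(C_1n^{2d})$.

Run this process and the process started from zero with the same uniform random numbers. While their assignments agree, their states differ by at most $n^{-2}$. Because $g$ is $2L$-Lipschitz, the assignments differ by time $n$ with probability at most $2L/n$. Thus $|\rho_i-\rho_i'|\le2L/n$, and \eqref{eq_entropy} gives the first claim. The bound on the shift follows by the Cauchy--Schwarz inequality.

The same coupling gives
\[
\PP(\|D_n\|>t+1)\le C_1n^{2d}\int_{\|\lambda\|>t}\psi(\lambda)\,d\lambda+2L/n .
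\]
If $\psi_0$ has all moments, then so does $\psi$. The right side then tends to zero for $t=n^\epsilon-1$. \qed

\subsection{Proof of Theorem \ref{theorem_optimal}}

Let $\mu$ be the invariant probability. We first show that the stationary chain is ergodic. Suppose $\mathbb I_A(\Lambda_1)=\mathbb I_A(\Lambda_0)$ almost surely. The density of $\mu$ is positive almost everywhere, and $g\ge\iota$. So for almost every covariate value $x$, we have $\mathbb I_A(\cdot+qx)=\mathbb I_A$ almost everywhere. The translations that preserve $\mathbb I_A$ almost everywhere form a closed subgroup. It has positive Lebesgue measure, so it is $\R^d$. Hence $\mu(A)\in\{0,1\}$.

By the ergodic theorem, the empirical law of $\Lambda_1,\ldots,\Lambda_N$ converges weakly to $\mu$ almost surely. The average of the laws of $D_1,\ldots,D_N$ therefore converges weakly to the law of $\Lambda-\tilde\Lambda$, where $\Lambda$ and $\tilde\Lambda$ are independent with law $\mu$. If $\mu$ has an infinite second moment, then $\mathcal I(g)=\infty$ by lower semicontinuity. Otherwise, the bound $\|D_n\|^2\le2\|\Lambda_0\|^2+2\|\Lambda_n\|^2$ gives uniform integrability, and
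\[
\mathcal I(g)=2\,\E\|\Lambda-\E\Lambda\|^2 .
\]

For the lower bound, we use a theorem of Ehm, Gneiting and Richards (\cite{EGR}). If $Z$ has a density on $\R^d$ and $\E e^{i\ip{t}{Z}}=0$ for $\|t\|\ge1$, then $\E\|Z\|^2\ge4j_{d/2-1}^2$. By Theorem \ref{theorem_free}, this applies to $Z=2\pi(\Lambda-\E\Lambda)$.

For the upper bound, take $\psi=\psi_0*\kappa_L$ with $\psi_0$ as in \eqref{eq_base_moment}. By Lemma \ref{lemma_factor} and Theorem \ref{theorem_free}, $g=u_x/\psi$ is distribution-free and satisfies Assumption \ref{assumption}. It has
\[
\mathcal I(g)=\frac{d}{d+2}\cdot\frac{2j_{d/2}^2}{\pi^2}+\frac{2d(d+1)}{L^2}.
\]
Letting $L\to\infty$ completes the proof. \qed

\end{document}
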